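# Positive Dependence of Error-based Statistics for Controlled Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based tests score a feature by the increase in prediction error when it is replaced with a knockoff or a resampled value. They need only one fitted model, but all their $p$-values share that model, so their joint behavior is unclear. This paper shows that the shared error forces positive dependence. For every predictor, covariate distribution and sample size, the null statistics obtained by knockoff replacement dominate independent ones in a convex order. We also prove that positivity suffices for false discovery control in high dimension, however strong the correlations are. For sign statistics on $n$ held-out observations with $\log p=o(n^{1/10})$, the stepdown procedure asymptotically controls the false discovery proportion (FDP), uniformly over all predictors and distributions. The Benjamini–Hochberg procedure does the same for the false discovery rate (FDR), after a vanishing perturbation of its level and a pilot step that can only add discoveries. For ordinary conditional resampling under a positive density, positive dependence holds for all predictors if and only if the features are independent.

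## 1 Introduction

Controlled feature selection looks for the features that carry information about a response while limiting false discoveries. When the covariate distribution is known, two general tools are available. The knockoff filter controls the FDR but does not provide useful $p$-values (Barber and Candès 2015; Candès et al. 2018). The conditional randomization test (CRT) provides $p$-values but refits the model many times (Candès et al. 2018).

### Error-based Tests

A cheaper approach fits one model and measures its held-out error after each feature is replaced in turn. The holdout randomization test (HRT) of Tansey et al. (2022) uses conditional resampling. The conditional predictive impact of Watson and Wright (2021) uses knockoffs. Zhao et al. (2022) count the observations on which a knockoff increases the error, and propose these counts for FDR, FDP and $k$-familywise error control. Each test is valid for a single feature. Three issues arise when many features are tested.

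- *Independence vs. dependence.* The FDR and FDP guarantees of Zhao et al. (2022) rest on their Proposition 2, which asserts that the null counts are independent. However, swapping one feature also changes the error differences of the others, as Reyero-Lobo, Thirion and Neuvial (2026) note for the statistic of Watson and Wright. Proposition 1 below shows that independence and the stated FDR guarantee both fail. Zhang (2026) studies knockoff thresholds under dependence more generally.

- *Weak dependence vs. arbitrary predictors.* Holdout $p$-values are usually passed to the procedure of Benjamini and Hochberg (1995), denoted BH; see Shaer and Romano (2023). Its classical guarantees assume positive regression dependence (Benjamini and Yekutieli 2001) or weak correlations (Liu and Shao 2014). A general predictor need not give either. Other work secures FDR control by changing the selection rule (Li and Candès 2021; Fithian and Lei 2022; Wang and Ramdas 2022), which does not explain when BH itself works.

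- *Knockoffs vs. resampling.* A single test needs only the conditional law of one feature. It is unclear what the joint exchangeability of knockoffs adds once the knockoff filter is no longer valid.

### Main Contributions

- *An exact dependence inequality.* Suppose one statistic is shared by all features and the replacement operations commute. Then the null $p$-values are positively dependent at every sample size, even if the statistic refits the model. They are mutually independent as soon as they are uncorrelated.

- *FDP and FDR control without weak dependence.* We extend the theorem of Benjamini and Yekutieli for nonnegatively correlated Gaussians to sums of bounded vectors in exponentially high dimension, at most levels. This gives guarantees that are uniform over predictors and distributions.

- *The role of knockoffs.* Knockoff swaps always commute. Conditional resampling under a positive density commutes only for independent features, and otherwise BH fails for some bounded predictor. Without a tail condition, its FDR can reach the harmonic worst case at every sample size.

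Table 1 summarizes these results.

**Table 1.** Properties holding for all predictors (✓) or failing for some (×). The last two rows are asymptotic and use the conditions of the cited theorems.

| Property | Knockoff replacement | HRT, independent features | HRT, dependent features |
|---|---|---|---|
| Positive dependence | ✓ Theorem 1 | ✓ Theorem 1 | × Theorem 5 |
| Simes inequality, which gives FDP control | ✓ Theorem 2 | ✓ Theorem 2 | × Theorem 5 |
| FDR control by BH | ✓ Theorems 3, 4 | ✓ Theorem 3 | × Theorem 5 |

## 2 Preliminaries

### Problem Statement

Let $\mathbf x=(X_1,\dots,X_p)$ have a known distribution, and let $Y$ be the response. Feature $j$ is *irrelevant* if $Y$ and $X_j$ are independent given $\mathbf x_{-j}$. Write $\mathcal S_1$ for the irrelevant features and $\mathcal S_0$ for the informative ones. Put $p_1=|\mathcal S_1|\ge1$ and $\pi=p_1/p$. For a selected set $\widehat{\mathcal S}$,
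$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\cap\mathcal S_1|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

An error function $\xi(\mathbf x,y)$, such as $|f(\mathbf x)-y|$, is trained on separate data and treated as fixed. The held-out observations $\omega_1,\dots,\omega_n$ are i.i.d. with law $P$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The letters $c,C$ denote positive absolute constants.

### Replacement Schemes

A scheme consists of Markov kernels $Q_j$ and scores $h^j$ with $Q_jh^j=0$.

**(K) Knockoff replacement.** Here $\omega=(\mathbf x,\tilde{\mathbf x},Y)$, and $s_j$ swaps $X_j$ with $\tilde X_j$. The knockoff $\tilde{\mathbf x}$ is independent of $Y$ given $\mathbf x$, and every swap preserves the law of $(\mathbf x,\tilde{\mathbf x})$. It follows that $s_j$ preserves $P$ for $j\in\mathcal S_1$ (Candès et al. 2018). The kernel $Q_j$ applies $s_j$ with probability $1/2$. With $\xi(\omega)=\xi(\mathbf x,Y)$, set
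$$T^j(\omega)=\xi(s_j\omega)-\xi(\omega),\qquad h^j=\psi(T^j),$$
where $\psi$ is odd and nondecreasing. The choice $\psi(t)=t$ gives the conditional predictive impact.

The *sign statistic* takes $\psi=\operatorname{sign}$ and breaks ties by coins. Formally, we append independent fair signs $e_j$ to $\omega$, let $s_j$ flip $e_j$, and put $h^j=e_j$ when $T^j=0$. Without ties,
$$W_j=\frac1{2n}\sum_{i=1}^nh^j(\omega_i)$$
is the importance measure of Zhao et al. (2022).

**(R) Resampling.** Here $\omega=(\mathbf x,Y)$, and $Q_j$ redraws $X_j$ from its law given $\mathbf x_{-j}$. We take $\xi$ bounded and $h^j=Q_j\xi-\xi$. This scheme is denoted **(I)** when the features are independent.

In every scheme, $PQ_j=P$ for $j\in\mathcal S_1$. In (K) and (I), the kernels also commute. Given the data, draw $\omega_i'\sim Q_j(\omega_i,\cdot)$ independently, and let $\mathbb P'$ denote probability over these draws. Define
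$$\mathcal P_j=\mathbb P'\Big\{\sum_ih^j(\omega_i')\ge\sum_ih^j(\omega_i)\Big\}.\tag{1}$$
For the sign statistic, this is the one-sided binomial $p$-value. In (R), it is the HRT $p$-value.

### Stepup and Stepdown Procedures

BH at level $x$ selects the $R_x$ smallest $p$-values, where
$$R_x=\max\big\{r\ge0:\ |\{k:\mathcal P_k\le xr/p\}|\ge r\big\}.$$
Its FDR is written $\mathrm{FDR}(x)$. For $\gamma\in(0,1)$, the stepdown procedure of Lehmann and Romano (2005) selects features in increasing order of $p$-value, for as long as the $i$-th is at most
$$\alpha_i=\frac{(\lfloor\gamma i\rfloor+1)\alpha}{p+\lfloor\gamma i\rfloor+1-i}.$$
Let $\mathcal P_{(1)}\le\dots\le\mathcal P_{(p_1)}$ be the *null* $p$-values, and put $\mathcal P_{\rm Simes}=\min_v p_1\mathcal P_{(v)}/v$.

**Lemma 1** (Lehmann and Romano 2005). *For the stepdown procedure, $\mathrm{FDP}>\gamma$ implies $\mathcal P_{\rm Simes}\le\alpha$.*

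## 3 Error-based Inference under Positive Dependence

The counterexamples are verified in Supplementary Material B. All other proofs are in Supplementary Material C.

### Dependence Analysis

The knockoff threshold selects $\{j:W_j\ge t\}$ at the smallest $t\in\{|W_j|:W_j\ne0\}$ for which $1+|\{j:W_j\le-t\}|\le q\,|\{j:W_j\ge t\}|$.

**Proposition 1.** *For odd $n$ and $p\ge1/q$, there are valid knockoffs and a predictor for which $W_1=\dots=W_p$ and the knockoff threshold has $\mathrm{FDR}=1/2$.*

The dependence can therefore be as strong as possible. The next theorem shows that it always has the same direction.

**Definition 1.** Let $V^\perp$ have independent coordinates with the same marginals as $V$. The vector $V$ is *positively dependent in convex order* if
$$\mathbb E\,\Gamma\Big(\sum_jg_j(V_j)\Big)\ge\mathbb E\,\Gamma\Big(\sum_jg_j(V_j^\perp)\Big)\tag{2}$$
for all convex $\Gamma:\mathbb R\to\mathbb R$ and all bounded nondecreasing $g_j$.

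Replacing $\Gamma(s)$ with $\Gamma(-s)$ gives the same inequality when all $g_j$ are nonincreasing.

Let $F=F(\omega_1,\dots,\omega_n)$ be any real statistic, the same for all features. It may be the total held-out error or the error of a model refitted on these data. With $F'=F(\omega_1',\dots,\omega_n')$ and independent uniforms $U_j$, its randomized $p$-values are
$$\mathcal U_j=\mathbb P'\{F'<F\}+U_j\,\mathbb P'\{F'=F\}.\tag{3}$$

**Theorem 1.** *For all $n$, $p$ and $P$:*

1. *In schemes (K) and (I), $(\mathcal U_j)_{j\in\mathcal S_1}$ is positively dependent in convex order for every $F$.*
2. *For the sign statistic, so is $(W_j)_{j\in\mathcal S_1}$ for every $\xi$.*

**Corollary 1.** *Let $V$ be either vector in Theorem 1. For all thresholds $t_j$,*
$$\mathbb P\{V_j\le t_j\ \forall j\}\ge\prod_j\mathbb P\{V_j\le t_j\},\qquad \mathbb P\{V_j>t_j\ \forall j\}\ge\prod_j\mathbb P\{V_j>t_j\}.$$
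*If the $V_j$ are pairwise uncorrelated, they are mutually independent.*

**Remark 1.** Corollary 1 makes the Šidák correction valid in finite samples. Theorem 1 also shows that the number of false discoveries at a fixed threshold is at least as variable as under independence. Thus the independence asserted by Zhao et al. (2022) is an extreme case.

**Remark 2.** The proof counts dimensions of spaces of polynomials. Its key lemma extends two results from bootstrap percolation. One is the bound of Balister et al. (2018) for line percolation. The other is the hypercube bound of Morrison and Noel (2018), whose polynomial proof is due to Hambardzumyan, Hatami and Qian (2020). For one observation without ties, the last claim of Corollary 1 recovers the characterization of completely unimodal functions by their two-dimensional faces (Hammer et al. 1988).

The second-moment form of positivity holds for every $\psi$ and also covers informative features.

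**Proposition 2.** *In schemes (K) and (I) with bounded scores, $\int h^jh^k\,d(PQ_k)\ge0$ for all $j\in\mathcal S_1$ and $k\ne j$. In particular, $\mathbb E[h^jh^k]\ge0$ when both features are irrelevant.*

### FDP and FDR Control

**Condition 1.** For feature $k$, we have $\sigma_k^2:=\mathbb E[Q_k(h^k)^2]>0$ and $|h^k|\le K\sigma_k$ everywhere, where $K\ge1$.

The sign statistic always satisfies Condition 1 with $K=1$. For $\ell\ge1$, put
$$\delta_0=K^{1/2}\ell^{9/8}n^{-1/8}.$$

**Theorem 2.** *In scheme (K) or (I), let the irrelevant features satisfy Condition 1. Let $0<\alpha\le1/5$ and $\ell=\log(np/\alpha)$. If $\delta_0\le c$, then for every $\gamma\in(0,1)$ the stepdown procedure with the $p$-values (1) satisfies*
$$\mathbb P\{\mathrm{FDP}>\gamma\}\le\mathbb P\{\mathcal P_{\rm Simes}\le\alpha\}\le\alpha(1+C\delta_0).$$

**Remark 3.** For the sign statistic, Theorem 2 assumes nothing about the predictor, the response or the covariate law. It also covers the two-sided $p$-values of Zhao et al. (2022), with bound $2\alpha(1+C\delta_0)$. Indeed, if $v$ two-sided null $p$-values are at most $v\alpha/p_1$, then at least $v/2$ one-sided $p$-values in a common direction are at most $(v/2)\alpha/p_1$. It remains to apply the theorem to $\xi$ and $-\xi$.

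**Remark 4.** BH at level $q$ satisfies $\mathrm{FDP}\le q/\mathcal P_{\rm Simes}$, the inequality behind the linking theorem of Su (2018). Integrating Theorem 2 over levels in $[q,1/5]$ gives
$$\mathrm{FDR}(q)\le5q+(1+C\delta_0)\,q\log\frac1{5q}$$
for $q\le1/5$ and $\ell=\log(np/q)$. The factor $\log p$ needed under arbitrary dependence has disappeared.

Reaching the nominal FDR requires attention to informative features. Let $d_k=\|P-PQ_k\|_1$ measure the true effect of feature $k$, and define
$$\varrho=K^2\max\Big\{d_k:\ k\in\mathcal S_0,\ |\mathbb Eh^k|\le8K\sigma_k\sqrt{\ell/n}\Big\},$$
with $\max\emptyset=0$. Thus $\varrho$ is small unless the predictor nearly misses a feature with a large effect.

**Theorem 3.** *In scheme (K) or (I), let all features satisfy Condition 1. Let $0<q\le1/4$, $\ell=\log(np/q)$ and $\delta^2=\delta_0^2+\varrho\ell^2$. If $\delta\le c$, then*
$$\int_{q/2}^{q}\big(\mathrm{FDR}(x)-(1+C\delta)\pi x\big)_+\frac{dx}{x}\le C\delta^2\pi q.\tag{4}$$
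*Consequently, for $0<w\le\log2$ and an independent uniform $U$, BH at level $qe^{-wU}$ satisfies*
$$\mathrm{FDR}\le\pi q\,(1+C\delta+C\delta^2/w).\tag{5}$$

By Markov's inequality, unmodified BH has $\mathrm{FDR}(x)\le(1+C\delta)\pi x$ for all but a $C\delta$ fraction of the levels $x\in[q/2,q]$.

The term $\varrho$ cannot simply be dropped from (4); see Supplementary Material B.2. However, any feature responsible for a negative correlation can be detected on a small pilot sample. For the sign statistic, define
$$G_{jk}(\omega)=\tfrac12\big[(h^jh^k)(s_k\omega)-(h^jh^k)(\omega)\big].$$

**Algorithm 1** (BH with a pilot step). Let $\ell=\log(np/q)$, $m=\lceil\sqrt n\rceil$ and $w=\ell^{5/4}n^{-1/8}$.

1. Compute the binomial $p$-values (1) on the $n$ held-out observations.
2. On $m$ further observations, compute the averages $\bar G_{jk}$.
3. Set $\mathcal P_k=0$ whenever $\max_{j\ne k}\bar G_{jk}>3\sqrt{\ell/m}$.
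4. Apply BH at level $qe^{-wU}$.

The algorithm refits nothing. Its output contains the BH selection at the same level.

**Theorem 4.** *If $0<q\le1/4$ and $w\le c$, Algorithm 1 satisfies*
$$\mathrm{FDR}\le q\big(1+C\ell^{5/4}n^{-1/8}\big)$$
*for every distribution of $(\mathbf x,Y)$, every valid knockoff construction and every error function.*

### Sharpness Analysis

The next result shows that commutation is necessary.

**Theorem 5.** *In scheme (R), let $Y=0$, and let $\mathbf x$ have a strictly positive density with respect to a product measure. Suppose the features are not independent. Then there are two features and a bounded predictor $f$, with $\xi=|f-y|$, such that BH applied to their two $p$-values satisfies*
$$\lim_{n\to\infty}\mathrm{FDR}(q)>q\qquad\text{for every }q\in(0,1).$$
*The orthant inequalities of Corollary 1 also fail for large $n$.*

Some tail condition is needed as well.

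**Theorem 6.** *For all $n$, $p$ and $q\in(0,1)$, there are independent irrelevant features and a bounded predictor for which BH with the HRT $p$-values satisfies*
$$\mathrm{FDR}(q)\ge1-\exp\Big(-q\sum_{k=1}^p\frac1k\Big).$$

**Remark 5.** As $q\to0$, this matches the bound $q\sum_k1/k$ of Benjamini and Yekutieli (2001) for arbitrary dependence. Hence Theorem 1 cannot be strengthened to positive regression dependence. The scores in this example are driven by rare events, so $K$ is large.

## 4 Conclusion

A shared error function makes the null statistics positively dependent whenever the replacement operations commute, and knockoffs provide this commutation for every covariate law. The dependence can invalidate the knockoff threshold, but it supports stepdown and stepup selection in high dimension.

Theorem 1 is exact. Theorems 2–4 have remainder terms whose constants and exponents are not optimized, so they do not certify the nominal level at small sample sizes. Whether the bound for BH holds at every level remains open.

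## Supplementary Material A

| Notation | Description |
|---|---|
| $\mathcal S_0,\ \mathcal S_1$ | informative and irrelevant features |
| $n,\ p,\ \pi$ | held-out sample size, dimension, proportion of irrelevant features |
| $Q_j,\ h^j$ | replacement kernel and score of feature $j$ |
| $\mathcal P_j,\ \mathcal U_j$ | the $p$-values (1) and (3) |
| $R_x$ | number of BH discoveries at level $x$ |
| $u_+,\ u_-$ | $\max(u,0)$ and $\max(-u,0)$ |

## Supplementary Material B

### B.1 Proof of Proposition 1

Let $\mathbf x$ be uniform on $\{\pm1\}^p$, and let $\tilde{\mathbf x}=-\mathbf x$, which is a valid knockoff. Take $Y=1$, $f(\mathbf x)=\prod_jX_j$ and $\xi=|f-y|$. All features are irrelevant, and $T^j=2f(\mathbf x)$ for every $j$. The common value of the $W_j$ is positive with probability $1/2$, and then all features are selected. Otherwise none is selected. ∎

### B.2 The term $\varrho$ in Theorem 3

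Use the same knockoffs with $p=2$, $Y=X_2$ and $\psi(t)=t$. Put $\mu=\bar\Phi^{-1}(q)+\bar\Phi^{-1}(q/2)$ and
$$\xi=-\tfrac12\big(2x_1+\mu n^{-1/2}x_2y-x_1x_2y\big).$$
Then $T^1=X_1$ and $T^2=\mu n^{-1/2}-X_1$. The $p$-values converge to $\bar\Phi(Z)$ and $\bar\Phi(\mu-Z)$ for one standard normal $Z$. In the limit, BH selects only the irrelevant feature with probability $q/2$, and both features with probability $q/2$. The limiting FDR is $3q/4>\pi q$, and it is continuous in the level.

### B.3 Proof of Theorem 5

The $Q_j$ are orthogonal projections in $L^2(P)$. Suppose they all commute. Their product then projects onto the functions that depend on no coordinate. By positivity of the density, these are the constants. For bounded $u(X_j)$, it follows that
$$\mathbb E[u(X_j)\mid\mathbf x_{-j}]=Q_1\cdots Q_pu=\mathbb Eu.$$
This makes the features independent, a contradiction. Hence some $A=I-Q_j$ and $B=I-Q_k$ do not commute.

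If $AB+BA$ were positive semidefinite, it would vanish on $\ker A$, because its quadratic form vanishes there. This would give $B(\ker A)\subset\ker A$ and hence $AB=BA$. So there is an $f$ with $\langle Af,Bf\rangle<0$. By approximation and addition of a constant, take $f$ bounded and nonnegative, so that $\xi=f$.

The correlation $\rho$ of $Af$ and $Bf$ is negative. It exceeds $-1$, because $Af=-bBf$ with $b>0$ would imply $\|Af\|^2=\langle Af,f\rangle=-b\|Bf\|^2$. Apply the central limit theorem to the data and the Berry–Esseen theorem to the randomization laws. The two $p$-values, with or without tie randomization, converge to the Gaussian copula $\mathcal C$ with correlation $\rho\in(-1,0)$.

The limiting probability that BH makes a selection is
$$q+\mathcal C(q,q)-2\,\mathcal C(q/2,q).$$
For $\rho\in(-1,0)$, the ratio $\mathcal C(t,q)/t$ is strictly increasing in $t$. The probability therefore exceeds $q$, as observed for Gaussian pairs by Hochberg and Rom (1995). The same monotonicity gives $\mathcal C(q,q)<q^2$, which violates both orthant inequalities for this pair. ∎

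### B.4 Proof of Theorem 6

Let $Y=0$, and let the $X_j$ be independent uniforms. Split the binary digits of $X_j$ into independent uniforms $X_{j,A}$, one for each set $A\ni j$. List the nonempty subsets $A_1,A_2,\dots$ of $\{1,\dots,p\}$ by nondecreasing size. Let $E_l$ be the event
$$\sum_{j\in A_l}X_{j,A_l}\bmod1\le b_{|A_l|},\qquad b_k=\frac{q}{np\binom{p-1}{k-1}}.$$
These events are independent. If $j\in A_l$, then $E_l$ has probability $b_{|A_l|}$ given $\mathbf x_{-j}$. Otherwise $E_l$ does not depend on $X_j$. Set $f=1-(n+1)^{-l}$ when $E_l$ is the first event that occurs, and $f=1$ when none occurs.

Suppose some event occurs in some observation. Let $l$ be the smallest such index, let $k=|A_l|$, and fix $j\in A_l$. The observed total error is at most $n-(n+1)^{-l}$. After column $j$ is resampled, the total error can be this small only if some $E_{l'}$ with $l'\le l$ occurs. By minimality of $l$, the set $A_{l'}$ must contain $j$. Hence
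$$\mathcal P_j\le\sum_{k'\le k}\binom{p-1}{k'-1}nb_{k'}=\frac{kq}{p}.$$
This holds for all $k$ features in $A_l$, so BH makes a selection. Some event occurs with probability at least
$$1-\exp\Big(-\sum_k\binom pk nb_k\Big)=1-\exp\Big(-q\sum_k\frac1k\Big).\qquad∎$$

## Supplementary Material C

### C.1 Exact dependence

**Lemma 2.** *Order the grid $\{1,\dots,N\}^d$ arbitrarily. Let $a_j(x)$ count the points that precede $x$ and differ from it only in coordinate $j$. Let $g_j:\{0,\dots,N-1\}\to\mathbb Z_{\ge0}$ be nondecreasing. Then, for every integer $r\ge1$,*
$$\sum_x\Big(r-\sum_jg_j(a_j(x))\Big)_+\ \ge\sum_{a\in\{0,\dots,N-1\}^d}\Big(r-\sum_jg_j(a_j)\Big)_+.\tag{6}$$

**Proof.** For each $j$, choose nested sets $\Theta_j(0)\subset\dots\subset\Theta_j(N-1)\subset\mathbb R$ with $|\Theta_j(b)|=g_j(b)$. Take the sets for different $j$ to be disjoint. Let $\mathcal V$ be the space of polynomials
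$$v(x,s)=\sum_{a\in\{0,\dots,N-1\}^d}x_1^{a_1}\cdots x_d^{a_d}\,v_a(s),$$
where each $v_a$ has degree less than $r$ and vanishes on $\bigcup_j\Theta_j(a_j)$. Its dimension is the right side of (6).

If $s\in\Theta_j(b)$, then $v_a(s)=0$ whenever $a_j\ge b$. So $v(\cdot,s)$ has degree less than $b$ in $x_j$, and it is zero when $b=0$.

List the grid points in the given order as $x^1,x^2,\dots$. Let $\mathcal V_i$ consist of those $v\in\mathcal V$ with $v(x^l,\cdot)\equiv0$ for all $l<i$. Then $\mathcal V_1=\mathcal V$. Also $\mathcal V_{N^d+1}=\{0\}$, because the monomials are linearly independent on the grid.

Take $v\in\mathcal V_i$ and $s\in\Theta_j(a_j(x^i))$. On the line through $x^i$ in direction $j$, the polynomial $v(\cdot,s)$ has degree less than $a_j(x^i)$ and has $a_j(x^i)$ zeros. It therefore vanishes at $x^i$. Thus $v(x^i,\cdot)$ has $\sum_jg_j(a_j(x^i))$ prescribed zeros, and
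$$\dim\mathcal V_i-\dim\mathcal V_{i+1}\le\Big(r-\sum_jg_j(a_j(x^i))\Big)_+.$$
Summing over $i$ proves (6). ∎

**Proof of Theorem 1.** First let $F$ be a function of independent variables $\zeta_1,\dots,\zeta_d$, and define $\mathcal U_j$ by (3), redrawing $\zeta_j$. Each $\mathcal U_j$ is uniform.

Draw $N$ independent copies of $(\zeta_j,U_j)$ for each $j$. Order the resulting grid by $F$, breaking ties by $\sum_jU_j$. This order is almost surely strict. The vector $(a_j(x))_j$ has the same law at every grid point. Given the variables at $x$, the count $a_j(x)$ is binomial with parameters $N-1$ and $\mathcal U_j$. Hence $(a_j(x)/N)_j$ converges in law to $(\mathcal U_j)_j$.

Let $g_j:[0,1]\to\mathbb Z_{\ge0}$ be nondecreasing. Apply Lemma 2 to $g_j(\cdot/N)$, take expectations, divide by $N^d$ and let $N\to\infty$. Since each $g_j$ has finitely many jumps,
$$\mathbb E\Big(r-\sum_jg_j(\mathcal U_j)\Big)_+\ge\mathbb E\Big(r-\sum_jg_j(\mathcal U_j^\perp)\Big)_+.$$
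The two sums have equal means. On a finite range of nonnegative integers, every convex function is an affine function plus a nonnegative combination of the functions $(r-\cdot)_+$. This proves (2) for integer-valued $g_j$. Translation, scaling and uniform approximation give it for all bounded nondecreasing $g_j$.

In (I), $P$ is preserved by the product of the $Q_j$ over $j\in\mathcal S_1$. Given the responses and informative columns, the irrelevant columns are therefore independent with their marginal laws. Take them as the $\zeta_j$.

In (K), the law of the data is unchanged if each irrelevant entry is swapped independently with probability $1/2$. Condition on the original data, and let $\zeta_j\in\{\pm1\}^n$ record the swaps in column $j$. In both schemes the conditional marginals of the $\mathcal U_j$ are uniform, so averaging proves part 1.

For part 2, apply part 1 to one observation with $F=\xi$. Then $\mathcal U_j$ equals $U_j/2$, $U_j$ or $(1+U_j)/2$ according as $T^j$ is positive, zero or negative. Thus $(h^j)_j$ has the law of $(\operatorname{sign}(1/2-\mathcal U_j))_j$, and its null part satisfies (2). Now replace the $n$ null sign vectors, one at a time, by vectors of independent signs. Given the other observations, $g_j(W_j)$ is nondecreasing in the current sign. No replacement can therefore increase the left side of (2). ∎

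**Proof of Corollary 1.** Take $g_j(v)=\mathrm I\{v>t_j\}$ in (2), first with $\Gamma(s)=(1-s)_+$ and then with $\Gamma(s)=(s-p_1+1)_+$. This gives the two inequalities.

Suppose the $V_j$ are uncorrelated, and let $\lambda_j\ge0$. The bounded variables $S=\sum_j\lambda_jV_j$ and $S^\perp=\sum_j\lambda_jV_j^\perp$ have equal second moments. For large $A$, both functions $As^2\pm e^s$ are convex on an interval containing their ranges. Hence (2) gives $\mathbb Ee^S=\mathbb Ee^{S^\perp}$. The entire moment generating functions of $V$ and $V^\perp$ agree on the positive orthant, so the laws agree. ∎

**Proof of Proposition 2.** By commutation, $\bar P=PQ_k$ is preserved by both $Q_j$ and $Q_k$.

In (I), these kernels are commuting orthogonal projections in $L^2(\bar P)$. As in the Hoeffding decomposition,
$$\int h^jh^k\,d\bar P=\|(I-Q_j)(I-Q_k)\xi\|^2_{L^2(\bar P)}\ge0.$$

In (K), $\bar P$ is preserved by $s_j$ and $s_k$. Any tie-breaking coins can be averaged out, leaving $\operatorname{sign}(0)=0$. Index the four swapped versions of an observation by $u,v\in\{\pm1\}$, and write
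$$\xi=b_0-\tfrac12(b_1u+b_2v+b_3uv).$$
Then $T^j=u(b_1+b_3v)$ and $T^k=v(b_2+b_3u)$. Since $\psi$ is odd, the average of $h^jh^k$ over the four versions is
$$\tfrac14\big[\psi(b_1+b_3)-\psi(b_1-b_3)\big]\big[\psi(b_2+b_3)-\psi(b_2-b_3)\big].$$
Both brackets are nonnegative if $b_3\ge0$, and both are nonpositive otherwise. ∎

### C.2 BH for sums of bounded vectors

The next proposition does not involve knockoffs.

**Proposition 3.** *Let $H_1,\dots,H_n$ be i.i.d. copies of $H\in[-K,K]^p$, with $K\ge1$, and put $Z_k=n^{-1/2}\sum_iH_i^k$. Let $\mathcal S_1\subset\mathcal B\subset\{1,\dots,p\}$ and $\varrho\ge0$. Suppose that*
$$\mathbb EH^j=0,\qquad\mathbb E(H^j)^2=1,\qquad\mathbb E[H^jH^k]\ge-\varrho\qquad(j\in\mathcal S_1,\ k\in\mathcal B).$$
*Put $\mathcal P_k^*=\bar\Phi(Z_k)$ for $k\in\mathcal B$, and let $\mathcal P_k^*\in\{0,1\}$ be nonrandom otherwise. Let $0<q\le1/4$, $\ell\ge\log(np/q)$, $\delta^2=\delta_0^2+\varrho\ell^2$ and $\eta=\delta^2/\ell$.*

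*Suppose that, with probability at least $1-e^{-2\ell}$, the variables $\mathcal P_k$ satisfy*
$$\mathcal P_k\le t\Rightarrow\mathcal P_k^*\le e^\eta t,\qquad\mathcal P_k^*\le t\Rightarrow\mathcal P_k\le e^\eta t\tag{7}$$
*for all $k$ and all $t\in[e^{-2\ell},1/3]$. If $\delta\le c$, then BH applied to $(\mathcal P_k)$ satisfies (4).*

**Proof.** For each null coordinate, we construct a path of samples along which that coordinate increases and the others almost do not decrease. We then show that the actual sample is dominated by a Gaussian position on this path.

Fix $j\in\mathcal S_1$, and put
$$z_0=4\sqrt\ell,\qquad\tau=K^2\sqrt{\ell/n},\qquad\kappa=\delta/\sqrt\ell.$$
The definitions imply $1\le\ell\le n$, $\tau\le\eta^2/\ell^2$, $\kappa\ge1/n$ and $e^{-\ell}\le\delta q/p$. We also use the hazard bound
$$(-\log\bar\Phi)'(u)\le1+u_+.\tag{8}$$

*Step 1: an almost increasing path.* Let $\nu$ be the law of $H$, and let $b=\mathbb E(H^j)_+=\mathbb E(H^j)_-\in(0,1]$. Define the probability measures $\nu^\pm(du)=(u^j)_\pm\,\nu(du)/b$. Independently of the sample, draw $H_i^+\sim\nu^+$ and uniforms $U_i$.

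For $z\in[0,2z_0]$ and $\theta=z/\sqrt n$, set
$$H_i(z)=\begin{cases}H_i^+,&U_i<\theta(H_i^j)_-,\\H_i,&\text{otherwise.}\end{cases}$$
Here $\theta K\le8\tau\le1/2$. Each $H_i(z)$ has law $(1+\theta u^j)\nu(du)$. Write $\mathbf H(z)$ for this sample and $Z_k(z)$ for its normalized sums.

With probability at least $1-e^{-4\ell}$,
$$\big|Z_k(z)-Z_k(0)-z\,\mathbb E[H^jH^k]\big|\le C\eta/\sqrt\ell\quad\text{for all }k\text{ and }z\in[0,2z_0].\tag{9}$$
To see this, note that $Z_k(z)-Z_k(0)$ has mean $z\,\mathbb E[H^jH^k]$. Split it according to the sign of $(H_i^+-H_i)^k$. Each part is monotone in $z$, has a linear mean with slope at most $2K$ in absolute value, and has variance at most $32\tau$. Its summands are bounded by $2K/\sqrt n$.

Apply Bernstein's inequality for every $k$ on a grid of mesh $1/n$, which involves at most $e^{C\ell}$ events. Monotonicity controls the values between grid points. The resulting error is at most
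$$C\big(\sqrt{\tau\ell}+K\ell/\sqrt n\big)\le CK\ell^{3/4}n^{-1/4}\le C\eta/\sqrt\ell.$$

*Step 2: a Gaussian position on the path.* Define the finite measure
$$\widetilde{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[\,\cdot\ \mathrm I\{|Z_j(0)|\le\kappa\}]}{2\kappa\phi(0)}.$$
Since $K/\sqrt n\le\delta\kappa$, the Berry–Esseen theorem bounds its total mass by $1+C\delta$. It gives mass at most $Ce^{-3\ell}$ to the failure of (9).

Let $\mathcal G$ be the set of samples $\mathbf u=(u_1,\dots,u_n)$ with the following properties:

- $1/4\le Z_j(\mathbf u)\le z_0$;
- the average of $(u_i^j)_+$ is within $4K\sqrt{\ell/n}$ of its $\nu$-mean;
- the averages of $(u_i^j)_+^2$ and $(u_i^j)^2$ are within $4\tau$ of their $\nu$-means.

We claim that every measurable $G\ge0$ satisfies
$$\mathbb E\big[(G\,\mathrm I_{\mathcal G})(\mathbf H(0))\big]\le(1+C\delta)\,\widetilde{\mathbb E}\int_0^{2z_0}G(\mathbf H(z))\,\phi(z)\,dz.\tag{10}$$

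Put $\Lambda_z(\mathbf u)=\prod_i(1+\theta u_i^j)$ and $\beta_z(\mathbf u)=\mathbb P\{|Z_j(0)|\le\kappa\mid\mathbf H(z)=\mathbf u\}$. The $\widetilde{\mathbb E}$ term in (10) equals
$$\int G(\mathbf u)\left[\frac1{2\kappa\phi(0)}\int_0^{2z_0}\Lambda_z(\mathbf u)\beta_z(\mathbf u)\phi(z)\,dz\right]\nu^n(d\mathbf u).$$
It suffices to bound the bracket below by $1-C\delta$ on $\mathcal G$.

Fix $\mathbf u\in\mathcal G$, write $Z=Z_j(\mathbf u)$, and restrict to $|z-Z|\le\kappa$. This interval lies in $[0,2z_0]$. For $|t|\le1/2$ we have $\log(1+t)\ge t-t^2/2-|t|^3$, so
$$\Lambda_z(\mathbf u)\phi(z)\ge\phi(0)\exp\{z(Z-z)-C\ell\tau\}\ge\phi(0)(1-C\delta).$$

Given $\mathbf H(z)=\mathbf u$, the rows were replaced independently, row $i$ with probability $\theta(u_i^j)_+/(1+\theta(u_i^j)_+)$. The original value of a replaced row has law $\nu^-$. Therefore $Z-Z_j(0)$ has conditional mean
$$\frac zn\sum_i\frac{(u_i^j)_+}{1+\theta(u_i^j)_+}\Big((u_i^j)_++\frac{\mathbb E(H^j)_-^2}{b}\Big)=z\,(1+O(\tau)).$$
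Here we used $\mathbb E(H^j)_-^2/b\le K$ and $\mathbb E(H^j)_+^2+\mathbb E(H^j)_-^2=1$. The conditional variance is at most $4K^2\theta\,n^{-1}\sum_i(u_i^j)_+\le C\tau$.

Thus $Z_j(0)-(Z-z)$ has conditional second moment at most $C\tau$. Chebyshev's inequality gives
$$\int_{Z-\kappa}^{Z+\kappa}\beta_z(\mathbf u)\,dz\ge2\kappa-2\int_0^\infty\min\{1,C\tau/t^2\}\,dt\ge2\kappa-C\sqrt\tau\ge2\kappa(1-C\delta).$$
This proves (10).

*Step 3: the contribution of feature $j$.* Let $R_x^*$ be the BH count for $(\mathcal P_k^*)$, and fix $x\in[q/2,q]$. Call an integer $r\ge1$ *feasible* for a sample if
$$R^*_{xe^{-\eta}}\le r\le R^*_{xe^{\eta}}\qquad\text{and}\qquad\bar\Phi(Z_j)\le e^\eta xr/p.$$
Let $G$ be the largest value of $1/r$ over feasible $r$, or zero if there is none.

Under (7), $R_x$ is feasible whenever $j$ is selected. Also $G\le1$, and $G>0$ implies $Z_j\ge1/4$. By the Bernstein and Hoeffding inequalities, the other requirements of $\mathcal G$ fail with probability at most $Ce^{-4\ell}$. Hence
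$$\mathbb E\frac{\mathrm I\{j\in\widehat{\mathcal S}\}}{R_x\vee1}\le\mathbb E\big[(G\,\mathrm I_{\mathcal G})(\mathbf H(0))\big]+Ce^{-2\ell}.\tag{11}$$

Consider a path satisfying (9) and $|Z_j(0)|\le\kappa$. For $z'\le z$ and $k\in\mathcal B$, we have $Z_k(z)\ge Z_k(z')-C\eta/\sqrt\ell$, because $\varrho\sqrt\ell\le\eta/\sqrt\ell$. The BH cutoffs at level $xe^\eta$ lie in $[0,2\sqrt\ell]$ on the normal scale. So (8) gives an absolute constant $a\ge1$ with
$$M(z):=\max_{z'\le z}R^*_{xe^\eta}(\mathbf H(z'))\le R^*_{xe^{a\eta}}(\mathbf H(z)).$$
Moreover $|Z_j(z)-z|\le C\kappa$. By (8), every $r$ feasible for $\mathbf H(z)$ satisfies $\bar\Phi(z)\le x'r/p$, where $x'=e^{C\delta}x\le2q$.

Define the nonincreasing function
$$g_z(r)=\frac1{\max\{r,\ 1,\ p\bar\Phi(z)/(2q)\}}.$$
A feasible $r$ has $r\le M(z)$, $g_z(r)=1/r$ and $g_z(M(z))=1/M(z)$. Consequently,
$$G(\mathbf H(z))\le\frac{\mathrm I\{\bar\Phi(z)\le x'M(z)/p\}}{M(z)\vee1}+g_z\big(R^*_{xe^{-\eta}}(\mathbf H(z))\big)-g_z\big(R^*_{xe^{a\eta}}(\mathbf H(z))\big).\tag{12}$$
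The difference of the last two terms is nonnegative on every path. In particular, (12) also holds when no $r$ is feasible.

The first term of (12) has integral at most $x'/p$ against $\phi(z)\,dz$. Indeed, if its indicator is one at $z_1$, then monotonicity of $M$ bounds the integral over $z\ge z_1$ by $\bar\Phi(z_1)/M(z_1)\le x'/p$. Let $z_1$ tend to the infimum of such points.

*Step 4: integration over levels.* For $x>0$, set
$$\Psi_j(x)=\widetilde{\mathbb E}\int_0^{2z_0}g_z\big(R_x^*(\mathbf H(z))\big)\phi(z)\,dz.$$
This function is nonincreasing, and
$$0\le\Psi_j\le2\int_0^1\min\{1,2q/(pt)\}\,dt\le Cq\ell/p.$$
Combining (10)–(12) and absorbing the exceptional probabilities gives
$$\mathbb E\frac{\mathrm I\{j\in\widehat{\mathcal S}\}}{R_x\vee1}\le(1+C\delta)\frac xp+2\big[\Psi_j(xe^{-\eta})-\Psi_j(xe^{a\eta})\big].$$
The bracket is nonnegative. Its integral against $dx/x$ telescopes and is at most $(a+1)\eta\sup\Psi_j\le C\delta^2q/p$. Summing over $j\in\mathcal S_1$ proves (4). ∎

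### C.3 FDP and FDR control

We use the following Cramér bound (Chen, Fang and Shao 2013, Proposition 4.6). Let $\zeta_i$ be independent and centered, with $|\zeta_i|\le b$ and total variance one. If $u\ge0$ and $(1+u^3)b\le1$, then
$$\mathbb P\Big\{\sum_i\zeta_i\ge u\Big\}=\bar\Phi(u)\big(1+O((1+u^3)b)\big),\tag{13}$$
with an absolute constant.

**Lemma 3.** *Under Condition 1, put $H^k=h^k/\sigma_k$ and*
$$\mathcal B=\{k:|\mathbb EH^k|\le8K\sqrt{\ell/n}\}.$$
*For $k\notin\mathcal B$, put $\mathcal P_k^*=0$ if $\mathbb EH^k>0$, and $\mathcal P_k^*=1$ otherwise. With the parameters of Proposition 3 and $\delta\le c$, the $p$-values (1) satisfy (7) with probability at least $1-e^{-2\ell}$.*

**Proof.** By Hoeffding's inequality, the following bounds hold for all $k$ with the required probability:
$$\Big|\frac1n\sum_iQ_k(H^k)^2(\omega_i)-1\Big|\le4\tau,\qquad|Z_k-\sqrt n\,\mathbb EH^k|\le4K\sqrt\ell.$$
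Given the data, $n^{-1/2}\sum_iH^k(\omega_i')$ is a sum of independent centered variables bounded by $K/\sqrt n$. Its variance is $1+O(\tau)$. By (8) and (13), its tail at $u\in[0,z_0]$ is $\bar\Phi(u)(1+O(\ell\tau))$. For small $c$, this is within a factor $e^{\pm\eta}$ of $\bar\Phi(u)$.

This proves (7) for $k\in\mathcal B$ with $0\le Z_k\le z_0$. If $Z_k\le0$, both $\mathcal P_k$ and $\bar\Phi(Z_k)$ exceed $1/3$. If $Z_k\ge z_0$, both are below $e^{-2\ell}$. So (7) holds in these cases too. Finally, for $k\notin\mathcal B$ we have $|Z_k|\ge z_0$, with the sign of $\mathbb EH^k$, and the same bounds on $\mathcal P_k$ apply. ∎

**Proof of Lemma 1.** Let $i$ be the first index at which the number $v$ of irrelevant features among the first $i$ selections exceeds $\gamma i$. The $i$-th selection is irrelevant, and $v=\lfloor\gamma i\rfloor+1$. Since $p_1\le p-(i-v)$, we get $\mathcal P_{(v)}\le\alpha_i\le v\alpha/p_1$. ∎

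**Proof of Theorem 2.** Apply Proposition 3 to the irrelevant features alone, with $q=5\alpha/4$ and $\varrho=0$. Proposition 2 and Lemma 3 verify its hypotheses. For this family, the FDR of BH at level $x$ is $\mathbb P\{\mathcal P_{\rm Simes}\le x\}$, which is nondecreasing in $x$. Since $[\alpha,\alpha e^{\delta_0}]\subset[q/2,q]$, inequality (4) gives
$$\mathbb P\{\mathcal P_{\rm Simes}\le\alpha\}\le\frac1{\delta_0}\int_\alpha^{\alpha e^{\delta_0}}\mathbb P\{\mathcal P_{\rm Simes}\le x\}\frac{dx}x\le\alpha(1+C\delta_0).$$
Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** Use $H^k$ and $\mathcal B$ from Lemma 3. For $j\in\mathcal S_1$ and $k\in\mathcal B\setminus\{j\}$, Proposition 2 gives
$$\mathbb E[H^jH^k]\ge\int H^jH^k\,d(PQ_k)-K^2d_k\ge-\varrho,$$
where $d_k=0$ if $k$ is irrelevant. Proposition 3 now yields (4). The FDR at the random level equals $w^{-1}\int_{qe^{-w}}^q\mathrm{FDR}(x)\,dx/x$, so (5) follows. ∎

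**Proof of Theorem 4.** Put $\lambda=3\sqrt{\ell/m}$. Since $|G_{jk}|\le1$, Hoeffding's inequality shows that $|\bar G_{jk}-\mathbb EG_{jk}|\le\lambda$ for all pairs, except with probability at most $2p^2e^{-9\ell/2}\le q/n$. Condition on a pilot sample for which these bounds hold. Let $\mathcal O$ be the set of features whose $p$-values are set to zero.

If $k$ is irrelevant, then $\mathbb EG_{jk}=0$, so $k\notin\mathcal O$. If $k\notin\mathcal O$, then $\mathbb EG_{jk}\le2\lambda$ for all $j\ne k$. For irrelevant $j$, Proposition 2 therefore gives
$$\mathbb E[h^jh^k]=\int h^jh^k\,d(PQ_k)-\mathbb EG_{jk}\ge-2\lambda.$$

Remove $\mathcal O$ from the set $\mathcal B$ of Lemma 3, and put $\mathcal P_k^*=0$ on $\mathcal O$. Proposition 3 applies with $K=1$ and $\varrho=2\lambda$, so $\delta^2\le7w^2$. By (5), the conditional FDR is at most $q(1+Cw)$. The exceptional pilot samples add at most $q/n\le qw$. ∎
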